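# A FIRST-MOMENT PROOF OF THE BAYESIAN LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

This paper concerns the Bayesian law of large numbers (BLLN) of Grendár and Judge for i.i.d. data, and takes up two questions: (1) how simply it can be proved and (2) what it says under misspecification. We prove it as stated, for a weakly open model that contains its $L$-projections, by multiplying the integrated likelihood by a product of weights and taking one expectation. These hypotheses turn out to force correct specification. The same estimate also handles misspecified Borel models whose near-minimizers of divergence have positive prior mass. There the posterior concentrates near those points of a compactified closure whose divergence does not exceed the model's infimum, assumed finite. The accompanying Bayesian Sanov theorem is proved when the prior charges points of each set that are nearly optimal over its closure. An example shows that it can fail for open sets if the rate is read as an unattained infimum.

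**1. Introduction.** Let $X_1,X_2,\ldots$ be drawn independently from a density $r$, and let a prior be placed over a model $\Phi$. The $L$-projections of $r$ on $\Phi$ are the minimizers over $\Phi$ of $L(q)=-\int r\log q$. The Bayesian law of large numbers of Grendár and Judge ([7], Theorem 2.2) states that, for weakly open $\Phi$ and under a prior mass condition, the posterior concentrates on weak neighborhoods of these projections. It is the basis of their Bayesian interpretation of empirical likelihood (EL). They derive it from a Bayesian Sanov theorem (BST; [7], Theorem 2.1), which gives the exponential rate of the posterior probability of an open set. Results for finite sample spaces had been obtained in [2] and [5].

The work in such theorems lies in bounding the numerator of the posterior from above. In [7] the integrated likelihood of a set is bounded by its maximized likelihood, to which a strong law is applied. That step is not valid. The maximized likelihood of a nonempty weakly open set is infinite, since one can put a small fixed mass into arbitrarily narrow spikes at the observations without leaving the set.

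The established arguments are of two kinds. Schwartz [15] uses exponentially consistent tests, which for weak neighborhoods come from Hoeffding's inequality (cf. [6], Chapter 4). Kleijn and van der Vaart [9] extend the testing approach to misspecified models. Choi and Ramamoorthi [3], following Walker [17], instead bound the Hellinger affinity between $r$ and every mixture over a set, and carry the bound to $n$ observations by induction. Ramamoorthi, Sriram and Martin [14] adapt this to misspecification by means of fractional moments and the minimax theorem. The proofs in [3] and [14] are the simplest that we know of, and the closest to ours. Exponential rates under sieve and uniform convergence assumptions are given by Shalizi [16].

Here the numerator is bounded by the single display (2.2). It needs no test, concentration inequality, affinity, induction or minimax theorem. The complete proof of the BLLN, in Section 2.2, uses only Fubini's theorem, Jensen's inequality and the strong law of large numbers (SLLN).

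Since an infimum over an open set need not be attained, the statements of [7] can be read in more than one way. We treat three readings.

1. *The projections belong to the sets*, as their definition requires. Both theorems then hold as printed (Theorem 2.2 and Corollary 2.1), but the only possible projection is $r$.
2. *The projections may lie in a compactified closure.* This admits misspecification. With the prior mass conditions imposed inside the sets, (2.2) and a finite covering give a BST and a BLLN for Borel sets (Theorems 2.3 and 2.4).
3. *The rate is an unattained infimum, and the projections are limits of minimizing sequences.* Both statements are then false in general (Example 2.1).

The results of [7] on point estimators, Pólya sampling and censoring are not considered.

1.1. *Organization of the paper.* Section 2.1 explains the method and its origins. Section 2.2 fixes the notation and proves the BLLN. The rest is not needed for that proof. Section 2.3 extends it to misspecified models, Section 2.4 treats estimating equations and convex sets, and Section 2.5 gives the counterexample.

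**2. Bayesian LLN's by weighting.**

2.1. *The first-moment approach to Bayesian consistency.* Suppose that a weight $g\ge0$ satisfies $\int gq\le1$ for every $q$ in a set $A$. Then each $gq$ is a subprobability density, so the integrated likelihood ratio of $A$, multiplied by $\prod_i g(X_i)$, has mean at most one. The product grows at the exponential rate $\int r\log g$. The integrated likelihood ratio must therefore decay at least that fast. For a half-space $\{q:\int uq\le0\}$ one can take $g=1+tu$, the expression that appears in the denominator of the EL probabilities.

The ingredients are known. The case $g=1$ is standard in consistency proofs (e.g., [1]). Such weights are called e-variables in the theory of testing ([8] and [11]). The factors $1+tu$ are the bets used by Waudby-Smith and Ramdas [18], who discuss their relation to EL. That $r/\hat q$ is such a weight when $\hat q$ is the projection on a convex set is shown in [12] and in [9], Lemma 2.3. The lower bound on the denominator goes back to Schwartz [15]. The simplification consists in applying the weights directly to the numerator of the posterior.

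2.2. *BLLN for open models.* Let $\mathcal P$ be the set of Lebesgue probability densities on $\mathbb R$, with the weak topology. Subsets of $\mathcal P$ are assumed to be Borel. We use versions for which $(q,x)\mapsto q(x)$ is measurable, obtained for instance by Lebesgue differentiation. The data are i.i.d. with density $r\in\mathcal P$, and expectations and almost sure statements refer to their law. Integrals against $r$ extend over $\{r>0\}$.

For a prior $\Pi$ on $\mathcal P$ and a model $\Phi\subseteq\mathcal P$, the posterior is

$$
\Pi_n(A)=\frac{Z_n(A\cap\Phi)}{Z_n(\Phi)},\qquad
Z_n(A)=\int_A\prod_{i=1}^n\frac{q(X_i)}{r(X_i)}\,\Pi(dq).
\tag{2.1}
$$

Since $\mathrm E Z_n(\mathcal P)\le1$, these integrals are a.s. finite. Put

$$
L(q)=-\int r\log q,\qquad K(q)=\int r\log\frac rq\in[0,\infty],
$$

and write $L(A)$ and $K(A)$ for the infima over $A$. Recall that $K(q)=0$ only for $q=r$. If $L(r)$ is finite, then $L=L(r)+K$. The hypotheses of the BLLN, called the Schwartz conditions in [7], are:

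(S1) $\Pi\{q'\in\mathcal P:L(q')<L(q)+\delta\}>0$ for every $q\in\Phi$ and $\delta>0$;

(S2) $L(\Phi)<\infty$.

The following two bounds take the place of the BST.

THEOREM 2.1. *Let $A\subseteq\mathcal P$.*

(a) *If $g\ge0$ is Borel, $\log g$ is $r$-integrable and $\int gq\le1$ for all $q\in A$, then*

$$
\limsup_{n\to\infty}\frac1n\log Z_n(A)\le-\int r\log g\qquad a.s.
$$

(b) *If $c<\infty$ and $\Pi\{q\in A:K(q)<c\}>0$, then*

$$
\liminf_{n\to\infty}\frac1n\log Z_n(A)\ge-c\qquad a.s.
$$

PROOF. (a) Let $M_n=Z_n(A)\prod_{i=1}^n g(X_i)$. By Fubini's theorem,

$$
\mathrm E M_n=\int_A\Big(\int_{\{r>0\}}gq\Big)^n\,\Pi(dq)\le1.
\tag{2.2}
$$

Thus $\sum_n M_n/n^2$ has finite mean, and a.s. $M_n\le n^2$ for all large $n$. Take logarithms and apply the SLLN to $\log g(X_i)$.

(b) Let $\nu$ be $\Pi$ conditioned on $B=\{q\in A:K(q)<c\}$. Since $\int r\log^+(q/r)\le1$, we have $\int r|\log(q/r)|\le c+2$ on $B$. By Fubini's theorem, $\psi(x)=\int\log\{q(x)/r(x)\}\,\nu(dq)$ is $r$-integrable, with mean at least $-c$. Jensen's inequality gives

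$$
\log Z_n(A)\ge\log\Pi(B)+\sum_{i=1}^n\psi(X_i),
$$

and the SLLN applies again. □

THEOREM 2.2 (BLLN). *Let $\Phi$ be weakly open, and let (S1) and (S2) hold. Let $U$ be a union of weak $\varepsilon$-balls centered at the $L$-projections $\hat q_1,\ldots,\hat q_\kappa\in\Phi$, where $\kappa\ge1$. Then a.s. $\Pi_n(U)\to1$, exponentially fast.*

PROOF. We first identify the projections. If $L(q)$ is finite and $0<t<1$, concavity of the logarithm gives

$$
L\big((1-t)q+tr\big)\le L(q)-tK(q).
\tag{2.3}
$$

By (S1) and (S2), $L(\hat q_k)$ is finite. As $\Phi$ is open, it contains $(1-t)\hat q_k+tr$ for small $t$. Minimality forces $K(\hat q_k)=0$, that is, $\hat q_k=r$.

By the definition of the weak topology, there are bounded continuous functions $u_1,\ldots,u_m$ such that

$$
r\in V=\Big\{q:\int u_jq>0\text{ for all }j\Big\}\subseteq U\cap\Phi.
$$

The function $t\mapsto\int r\log(1+tu_j)$ vanishes at zero and has derivative $\int ru_j>0$ there. Hence, for small $t>0$, each weight $g_j=1+tu_j$ satisfies $g_j\ge1/2$ and $\int r\log g_j>0$. The complement of $V$ is the union of the $m$ sets $\{q:\int g_jq\le1\}$. By Theorem 2.1(a), there is $b>0$ such that

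$$
Z_n(\mathcal P\setminus V)\le e^{-nb}\qquad\text{for all large }n,\ \text{a.s.}
\tag{2.4}
$$

Condition (S1) at $q=r$ gives $\Pi\{K<b/3\}>0$. By Theorem 2.1(b), a.s. $Z_n(\mathcal P)\ge e^{-nb/2}$ for all large $n$. For large $n$, therefore, $Z_n(\Phi)\ge Z_n(V)>0$ and

$$
\Pi_n(U)\ge\frac{Z_n(V)}{Z_n(\mathcal P)}\ge1-e^{-nb/2}.\qquad\square
$$

In [7] the divergence of a set is defined as the value at a projection. With that definition the BST follows.

COROLLARY 2.1. *Let $Q\subseteq\Phi$ be weakly open sets. Suppose that $L(Q)<\infty$ is attained in $Q$, and that $\Pi\{L<L(Q)+\delta\}>0$ for every $\delta>0$. Then a.s. $n^{-1}\log\Pi_n(Q)\to-\{L(Q)-L(\Phi)\}$, and this limit is zero.*

PROOF. The mass condition excludes $L(Q)=-\infty$, so (2.3) shows that the projection on $Q$ is $r$. Hence $L(Q)=L(\Phi)=L(r)$, and (S1) and (S2) hold. Theorem 2.2, applied to a ball inside $Q$, gives $\Pi_n(Q)\to1$. □

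2.3. *BST and BLLN under misspecification.* To admit open models with $r\notin\Phi$, projections must be allowed on the boundary. From now on we work with $K$, which has the same differences and minimizers as $L$ when $L(r)$ is finite. For open $\Phi$ the Schwartz conditions imply this finiteness. Indeed, they give some $q\in\Phi$ with $L(q)$ finite, and (2.3) with (S1) shows that $K(q)<\infty$.

Let $\mathcal M$ be the space of probability measures on $[-\infty,\infty]$, with the weak topology. It is compact and metrizable, and it induces the weak topology on $\mathcal P$. Closures $\bar A$ are taken in $\mathcal M$. For $\mu\in\mathcal M$, let $h$ be the density of its absolutely continuous part, and put $K(\mu)=\int r\log(r/h)\in[0,\infty]$. If $K(\mu)<\infty$, $g\ge0$ and $\int g\,d\mu\le1$, then

$$
\int r\log g-K(\mu)=\int r\log\frac{gh}{r}\le\int r\Big(\frac{gh}{r}-1\Big)\le0.
\tag{2.5}
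$$

The left side vanishes only if $gh=r$ a.e. on $\{r>0\}$.

The next lemma is a form of the Donsker–Varadhan formula (cf. [4], Section 6.2). We include its proof.

LEMMA 2.1. *For $c\in\mathbb R$, the set $\{\mu\in\mathcal M:K(\mu)>c\}$ is the union of the open sets $H_g=\{\mu:\int g\,d\mu<1\}$, over all continuous $g:[-\infty,\infty]\to(0,\infty)$ with $\int r\log g>c$. In particular, $K$ is lower semicontinuous.*

PROOF. By (2.5), $K>c$ on each such $H_g$.

Conversely, let $K(\mu)>c$. Let $N$ be a Lebesgue null set that contains $\pm\infty$ and carries the singular part of $\mu$. Put $g_0=r/h\in(0,\infty]$ on $\{r>0\}\setminus N$, and $g_0=0$ elsewhere, so that $\int g_0\,d\mu\le1$. Let $f_T$ be $\log g_0$ truncated to $[-T,T]$. Then $\int e^{f_T}d\mu\le1+e^{-T}$. Also $\int rf_T\to K(\mu)$ as $T\to\infty$, because the negative part of $\log g_0$ is $r$-integrable. For large $T$, therefore, $f=f_T$ satisfies

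$$
\log\int e^f\,d\mu<\int rf-c.
$$

Approximating $f_T$ in $L^1(r+\mu)$ by continuous functions with values in $[-T,T]$, we obtain the same inequality for a continuous $f$. Take $g=e^{f-a}$, with $a$ strictly between its two sides. □

We now use the covering argument familiar from large deviations upper bounds [4]. For a related use of weak compactness in sequential testing, see [13].

THEOREM 2.3 (BST). *For every $A\subseteq\mathcal P$,*

$$
\limsup_{n\to\infty}\frac1n\log Z_n(A)\le-K(\bar A)\qquad a.s.
\tag{2.6}
$$

*Further, let $Q\subseteq\Phi\subseteq\mathcal P$ and $K(\bar Q)<\infty$. Suppose that $\Pi\{q\in A:K(q)<K(\bar A)+\delta\}>0$ for $A=Q,\Phi$ and every $\delta>0$. Then $K(\bar A)=K(A)$ for both sets, and*

$$
\lim_{n\to\infty}\frac1n\log\Pi_n(Q)=-\{K(Q)-K(\Phi)\}\qquad a.s.
\tag{2.7}
$$

PROOF. Let $c<K(\bar A)$ be rational. Finitely many of the sets $H_g$ of Lemma 2.1 cover the compact set $\bar A$. Apply Theorem 2.1(a) to each $A\cap H_g$ and add. The upper limit in (2.6) is then at most $-c$, and we let $c\uparrow K(\bar A)$.

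The mass condition implies $K(A)=K(\bar A)$, and Theorem 2.1(b) supplies the matching lower limit. Subtracting the limit for $\Phi$ from that for $Q$ gives (2.7). □

Define the set of *generalized projections* by

$$
\widehat\Phi=\{\mu\in\bar\Phi:K(\mu)\le K(\Phi)\}.
$$

For nonempty $\Phi$ it is nonempty and compact, by lower semicontinuity. When $K(\bar\Phi)=K(\Phi)$, it is exactly the set of minimizers of $K$ on $\bar\Phi$. In the setting of Theorem 2.2 it is $\{r\}$.

THEOREM 2.4 (BLLN under misspecification). *Let $\Phi\subseteq\mathcal P$ and $K(\Phi)<\infty$. Suppose that $\Pi\{q\in\Phi:K(q)<K(\Phi)+\delta\}>0$ for every $\delta>0$. If $U\subseteq\mathcal M$ is open and contains $\widehat\Phi$, then a.s. $\Pi_n(U)\to1$, exponentially fast.*

PROOF. By Theorem 2.1(b), a.s. $\liminf n^{-1}\log Z_n(\Phi)\ge-K(\Phi)$. We may assume that $A=\Phi\setminus U$ is nonempty. The function $K$ attains its minimum on the compact set $\bar A\subseteq\bar\Phi\setminus\widehat\Phi$, so $K(\bar A)>K(\Phi)$. Now apply (2.6). □

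For a prior carried by $\Phi$, and $L(r)$ finite, the hypotheses are just the Schwartz conditions. The model need not be open, and the set $\widehat\Phi$ need not be finite.

2.4. *Semiparametric and convex models.* In the setting that motivates EL, the generalized projections are the ordinary ones, provided that these have the form described in [7], Theorem 2.3, and depend continuously on a compact parameter.

Let $S\subseteq\mathbb R$ be a Borel set carrying $r$, let $\Theta\subset\mathbb R^d$ be compact, and let $u:\mathbb R\times\Theta\to\mathbb R^J$ be continuous. Let $\Phi(\theta)$ consist of the densities $q$ carried by $S$ for which $\int u(\cdot,\theta)q=0$, and put $\Phi=\bigcup_\theta\Phi(\theta)$.

PROPOSITION 2.1. *Let $K(\Phi)<\infty$. Suppose that there is a continuous $\lambda:\Theta\to\mathbb R^J$ such that, for every $\theta$, the function $g_\theta=1-\lambda(\theta)\cdot u(\cdot,\theta)$ is positive on $S$, and $q_\theta=r/g_\theta$, taken as zero off $S$, belongs to $\Phi(\theta)$. Then*

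$$
\widehat\Phi=\{q\in\Phi:K(q)=K(\Phi)\}=\{q_\theta:K(q_\theta)=K(\Phi)\}.
$$

PROOF. It suffices to show that every $\mu\in\widehat\Phi$ is some $q_\theta$. Choose $p_j\in\Phi(\theta_j)$ with $p_j\to\mu$ and, passing to a subsequence, $\theta_j\to\theta$. For continuous $\chi:\mathbb R\to[0,1]$ with compact support, $\chi g_{\theta_j}^+\to\chi g_\theta^+$ uniformly. Hence

$$
\int\chi g_\theta^+\,d\mu=\lim_j\int\chi g_{\theta_j}^+\,p_j\le1.
$$

Letting $\chi\uparrow1$ gives $\int g\,d\mu\le1$, where $g=g_\theta^+$ on $\mathbb R$ and $g(\pm\infty)=0$. Since $K(\mu)\le K(\Phi)\le K(q_\theta)=\int r\log g$, equality holds in (2.5). Thus $h\ge q_\theta$ a.e. Both $\mu$ and $q_\theta$ have mass one, so they coincide. □

For instance, let $r$ be uniform on $S=[0,1]$, let $u=x-\theta$, and let $\Theta$ be a nonempty compact subset of $(0,1)$. On $-1/\theta<\lambda<1/(1-\theta)$, the integral $\int_0^1u/(1-\lambda u)\,dx$ has positive derivative in $\lambda$ and runs from $-\infty$ to $\infty$. Its root $\lambda(\theta)$ is continuous, and $\int q_\theta=1+\lambda(\theta)\int uq_\theta=1$. The proposition therefore applies, and the model is misspecified whenever $1/2\notin\Theta$.

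For convex sets the closure in (2.6) can be dropped by using a theorem of Li ([12], Theorem 4.3; see also [10], Theorem 1), which is needed nowhere else in this paper. It states that, if $C\subseteq\mathcal P$ is convex and $K(C)<\infty$, there is a subprobability density $q^*$ with $\int r\log(r/q^*)=K(C)$ and $\int rq/q^*\le1$ for all $q\in C$. Apply Theorem 2.1 with $g=r/q^*$. It follows that (2.7) holds whenever $Q\subseteq\Phi$ are finite unions of such sets and $\Pi\{q\in A:K(q)<K(A)+\delta\}>0$ for $A=Q,\Phi$ and all $\delta>0$.

2.5. *Failure of the BST for unattained infima.* For general open sets the closure cannot be dropped. The example uses rapidly oscillating densities, a device due to Barron (cf. [1]).

EXAMPLE 2.1. Let $r$ be uniform on $[0,1]$, so that $L=K$. Put

$$
Q=\{q\in\mathcal P:K(q)>1\},\qquad
D=\Big\{q\in\mathcal P:\int_0^{1/2}q>0.9\Big\},\qquad
\Phi=Q\cup D.
$$

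These sets are weakly open, by Lemma 2.1 and the portmanteau theorem. The uniform densities on $[0,a]$, with $a\downarrow e$, show that $K(Q)=1$.

Let $\hat q$ equal $1.8$ on $[0,1/2]$ and $0.2$ on $(1/2,1]$. Let $g=1/\hat q$ on $[0,1]$, and $g=0$ elsewhere. Every $\mu\in\bar D$ has $\mu[0,1/2]\ge0.9$, and hence $\int g\,d\mu\le1$. By (2.5), $K(\mu)\ge K(\hat q)=\log(5/3)$, with equality only for $\mu=\hat q$. Step densities in $D$ approach this value. So $K(\Phi)=\log(5/3)<1$. Every minimizing sequence in $\Phi$ eventually lies in $D$, and by compactness and lower semicontinuity it converges to $\hat q$.

For $m\ge1$, divide $[0,1]$ into $m^4$ equal cells. Choose one half of each cell by independent fair coin tosses, and let $q$ equal $2$ on the chosen halves and $0$ elsewhere. Denote the law of this random density by $\rho_m$. Each such density has $K(q)=\infty$, so $\rho_m(Q)=1$. Let $\rho_0$ be a probability measure on a countable dense subset of $\Phi$ that charges each of its points, the subset being chosen to include minimizing sequences for $Q$ and for $\Phi$. Put

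$$
\Pi=\frac12\rho_0+\sum_{m\ge1}\frac{\rho_m}{2m(m+1)}.
$$

This prior is carried by $\Phi$ and charges all its nonempty open subsets. It also charges $\{q\in A:K(q)<K(A)+\delta\}$ for $A=Q,\Phi$ and every $\delta>0$. It thus meets all the prior mass conditions of [7], Theorems 2.1 and 2.2.

The probability that two of $X_1,\ldots,X_n$ share one of the $n^4$ cells is at most $1/(2n^2)$. By the Borel–Cantelli lemma, a.s. they occupy distinct cells for all large $n$. In that case $\int\prod_i q(X_i)\,\rho_n(dq)=1$, by independence of the tosses, and so

$$
Z_n(Q)\ge\frac1{2n(n+1)}.
$$

On the other hand, $Z_n(D)$ decays exponentially, by Theorem 2.1(a) with the weight $g$ above. Hence $\Pi_n(Q)\to1$ a.s., whereas (2.7) would give exponential decay at the rate $1-\log(5/3)$.

Finally, the derivation of (2.4) used no assumption on the prior, and it applies to a set $V$ inside any weak neighborhood of $r$. The posterior therefore concentrates at $r$, and small balls around $\hat q$ receive vanishing mass. This agrees with Theorem 2.4: the oscillating densities converge weakly to $r$, so $r\in\widehat\Phi$.

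## REFERENCES

[1] BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

[2] BEN-TAL, A., BROWN, D. E. and SMITH, R. L. (1987). Posterior convergence under incomplete information. Technical Report 87-23, Univ. Michigan.

[3] CHOI, T. and RAMAMOORTHI, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

[4] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[5] GANESH, A. and O'CONNELL, N. (1999). An inverse of Sanov's theorem. *Statist. Probab. Lett.* **42** 201–206.

[6] GHOSH, J. K. and RAMAMOORTHI, R. V. (2003). *Bayesian Nonparametrics*. Springer, New York.

[7] GRENDÁR, M. and JUDGE, G. (2009). Asymptotic equivalence of empirical likelihood and Bayesian MAP. *Ann. Statist.* **37** 2445–2457.

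[8] GRÜNWALD, P., DE HEIDE, R. and KOOLEN, W. (2019). Safe testing. Available at arXiv:1906.07801.

[9] KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

[10] LARDY, T., GRÜNWALD, P. and HARREMOËS, P. (2023). Reverse information projections and optimal e-statistics. Available at arXiv:2306.16646.

[11] LARSSON, M., RAMDAS, A. and RUF, J. (2024). The numeraire e-variable and reverse information projection. Available at arXiv:2402.18810.

[12] LI, J. Q. (1999). Estimation of mixture models. Ph.D. thesis, Yale Univ.

[13] RAM, A. and RAMDAS, A. (2026). Power-one sequential tests for $\mathcal P$ against $\mathcal P^c$. Available at arXiv:2604.03218.

[14] RAMAMOORTHI, R. V., SRIRAM, K. and MARTIN, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10** 759–789.

[15] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

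[16] SHALIZI, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3** 1039–1074.

[17] WALKER, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

[18] WAUDBY-SMITH, I. and RAMDAS, A. (2020). Estimating means of bounded random variables by betting. Available at arXiv:2010.09686.
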